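\documentclass[12pt]{article}

\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{mathptmx}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\trans}{^{\!\top}}
\newcommand{\bhat}{\widehat\beta}
\newcommand{\bbar}{\bar\beta}
\newcommand{\btil}{\widetilde\beta}
\newcommand{\bor}{\beta^{\mathrm{or}}}
\newcommand{\Psior}{\Psi^{\mathrm{or}}}
\newcommand{\rlap}{}
\renewcommand{\rlap}{r_{\mathrm{Lap}}}

\title{\bf A Cancellation Proof for Network Predictive Synthesis: Mechanism Weights from a Single Snapshot}
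\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A network forecast can be formed by pooling several structural mechanisms on the log-odds scale. Papamichalis, Ruane and Papamichalis showed that one sparse graph identifies the pooling weights and estimates them, with a normal limit, at a rate governed by its edge count. We give a shorter proof of the complete theorem, including misspecification, a constrained parameter, a possibly nonconvex penalty, and oracle centering. The error in linearizing the logistic score is at most a multiple of a certain nonnegative sum. The same sum enters the optimality condition with the opposite sign. Adding the two bounds removes it and leaves one inequality, valid for every observed graph, that yields both the rate and the linear representation. The proof uses no strong convexity, localization, fixed point, or third-derivative bound, and it never has to show that the estimator is interior.
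\smallskip

\noindent\textbf{Keywords:} sparse networks; Bayesian predictive synthesis; logistic regression; misspecification; asymptotic normality.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Communities, latent geometry, and unequal degrees offer different explanations of the edges of a network, and each explanation supplies a forecast. Bayesian predictive synthesis \citep{mcalinn2019} combines forecasts through weights learned from data. \citet{prp2026} carried the construction to networks. Their central result is that no long series is needed: a single graph with $n$ nodes and density $\rho_n$ determines the weights to within $(n^2\rho_n)^{-1/2}$, and the error is asymptotically normal. This is their Theorem~1, stated in full as Theorem~S1 of their supplement, and it is the subject of this paper.

Two difficulties shape the original proof. The estimator minimizes a penalized likelihood over a compact set, so it need not solve the score equation. The score is also nonlinear, so its linearization is useful only near the target. The proof therefore proceeds in stages. It bounds the curvature over the whole parameter space, traps the estimator in a shrinking ball, deduces that the estimator is interior, and then expands the score with a bound on third derivatives. We ask whether these stages are needed.

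They are not, because the two difficulties offset each other. Let $x_e$ and $\Delta_e$ be the changes in the log-odds and in the probability of dyad $e$ as the weights move from the target to the estimate. The sum $\sum_e\Delta_ex_e$ bounds the linearization error up to a constant. It is also subtracted in the bound on the gradient that optimality provides. When the bounds are added the sum disappears, so it never has to be estimated.

The limit law belongs to a classical family. \citet{fahrmeir1985} treat generalized linear models, and \citet{white1982} gives the sandwich covariance under misspecification. For rare events, \citet{wang2020} shows that the number of positive outcomes sets the rate, and \citet{graham2020} studies sparse networks with dependent dyads. The best-known simplification of such proofs is that of \citet{hjort1993}, who pass from a pointwise quadratic expansion to the minimizer through two convexity lemmas. \citet{brunel2025} develops the convex theory under constraints.

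The closest arguments are deterministic comparisons of a minimizer with one Newton step. \citet{bach2010} obtains these for the logistic loss from a modified self-concordance, \citet{kuchibhotla2018} from the Banach fixed point theorem, and \citet{spokoiny2024} from concentration followed by a local expansion. \citet{koh2019} and \citet{wilson2020} combine strong convexity with a Lipschitz Hessian, and \citet{guo2020} bound the gradient at the Newton iterate in a similar way. An adaptation of this last approach is the shortest earlier route to the theorem that we know. It requires a curvature bound for the penalized objective throughout the parameter space, a remainder bound on the sparse scale, and a check that the Newton iterate is feasible. Our proof needs none of the three.

Both of our ingredients have precedents. The scalar inequality for the logistic function $\sigma$ is an integrated form of $|\sigma''|\le\sigma'$, the property on which \citet{bach2010} is built. Related self-bounding arguments appear in the analysis of logistic bandits \citep{abeille2021}. Bounding a normal vector to a convex set by testing it against an interior ball is a standard device for reflected diffusions \citep{tanaka1979,cepa1998}. The contribution here is to combine the two so that the nonlinear term cancels. We have not seen that combination elsewhere.

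The paper has two results. First, Lemma~\ref{lem:cancel} is a deterministic inequality for constrained, penalized logistic regression, with no smallness condition. Second, Theorem~\ref{thm:main} is the single-snapshot theorem of \citet{prp2026} under its original hypotheses, deduced from the lemma. The Supplement gives both proofs in full. Beyond elementary calculus and probability, they use only the central limit theorem for bounded independent summands.

\section{Network snapshots and mechanism agents}
\label{sec:model}

We consider one snapshot and drop its time index. Let $\mathcal E_n$ be the set of dyads used to fit the weights, let $m_n=|\mathcal E_n|$, and let $Y_e$ indicate an edge at $e$. Each of $J$ agents contributes a feature $u^{(j)}_e$, its forecast log-odds for $e$ minus $\log\rho_n$. Put
\[
z_e=(1,u^{(1)}_e,\dots,u^{(J)}_e)\trans\in\R^d,\qquad d=J+1,
\]
with $d$ fixed as $n\to\infty$.

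The sigma-field $\F_n$ contains the history, the fitted agents, the dyad set, the offset $\log\rho_n$, and the true edge probabilities $p_e$. Given $\F_n$, the variables $Y_e\sim\mathrm{Bernoulli}(p_e)$ are independent. All sums run over $e\in\mathcal E_n$. Norms are Euclidean for vectors and operator norms for matrices.

\section{Sparse-offset predictive synthesis}
\label{sec:bps}

For a weight vector $\beta\in\Theta\subset\R^d$, the synthesis assigns to dyad $e$ the probability
\[
q_e(\beta)=\sigma\{\eta_e(\beta)\},\qquad
\eta_e(\beta)=\log\rho_n+z_e\trans\beta,\qquad
\sigma(x)=\frac{1}{1+\exp(-x)}.
\]
The negative log-likelihood is
\[
\ell_n(\beta)=\sum_e\big[\log\{1+\exp\eta_e(\beta)\}-Y_e\,\eta_e(\beta)\big].
\]
The risk $R_n$ is the same expression with $p_e$ in place of $Y_e$, and the population score is
\[
\Psi_n(\beta)=-\nabla R_n(\beta)=\sum_e\{p_e-q_e(\beta)\}z_e .
\]
The estimator $\bhat_n$ is any measurable minimizer of $\ell_n+P_n$ over $\Theta$. The penalty $P_n$ is $\F_n$-measurable and twice continuously differentiable, and $P_n=0$ gives maximum likelihood. With $w_e(\beta)=q_e(\beta)\{1-q_e(\beta)\}$, the information scale and the normalized information are
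\[
N_n(\beta)=\sum_e w_e(\beta),\qquad
H_n(\beta)=N_n(\beta)^{-1}\sum_e w_e(\beta)\,z_ez_e\trans .
\]

\section{Theory}
\label{sec:theory}

The hypotheses are those of \citet[Theorem~S1]{prp2026}, and we keep their labels.

\begin{assumption}[Sparse design]
\label{ass:B}
\leavevmode
\begin{enumerate}[label=\textnormal{(B\arabic*)},itemsep=1pt]
\item $\Theta$ is compact and convex, with nonempty interior.
\item $\max_e\|z_e\|\le B$ for a constant $B$.
\item For positive constants $c_q,C_q,C_p$ and all large $n$, we have $c_q\rho_n\le q_e(\beta)\le C_q\rho_n\le\frac12$ and $p_e\le C_p\rho_n$ for every $e$ and $\beta\in\Theta$. Also $m_n\rho_n\to\infty$.
\end{enumerate}
\end{assumption}

\begin{assumption}[Target and penalty]
\label{ass:C}
\leavevmode
\begin{enumerate}[label=\textnormal{(C\arabic*)},itemsep=1pt]
\item $R_n$ has a minimizer $\bbar_n$ over $\Theta$ with $\mathrm{dist}(\bbar_n,\partial\Theta)\ge c_\Theta>0$, so that $\Psi_n(\bbar_n)=0$. Write $N_n=N_n(\bbar_n)$ and $H_n=H_n(\bbar_n)$.
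\item $\lambda_{\min}(m_n^{-1}\sum_e z_ez_e\trans)\ge g>0$.
\item $H_n\to H$ with $H$ nonsingular, and $V_n:=N_n^{-1}\sum_e p_e(1-p_e)z_ez_e\trans\to V$.
\item $\pi_n:=N_n^{-1/2}\|\nabla P_n(\bbar_n)\|\to0$ and $\varepsilon_n:=N_n^{-1}\sup_{\Theta}\|\nabla^2P_n\|\to0$.
\end{enumerate}
\end{assumption}

\subsection{Single-snapshot identification, rate, and normal limit}

A function of $\beta$ is \emph{identified} if it takes the same value at any two points of $\Theta$ that give the same probabilities $q_e$. Unless stated otherwise, probabilities are conditional on $\F_n$, along any realization of the arrays that meets the assumptions.

\begin{theorem}[Identification, dyadic rate, and normal limit; \citealp{prp2026}]
\label{thm:main}
Suppose Assumption~\ref{ass:B} holds and, for parts \textnormal{(b)--(e)}, Assumption~\ref{ass:C}.
\begin{enumerate}[label=\textnormal{(\alph*)},leftmargin=1.9em,itemsep=3pt]
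\item \textbf{(Identification and aliasing.)} For every $\beta\in\Theta$, the null space of $H_n(\beta)$ is $\K_n=\{a:a\trans z_e=0\text{ for all }e\}$. The probabilities determine $\beta$ exactly modulo $\K_n$, and $a\trans\beta$ is identified if and only if $a\in\K_n^\perp=\mathrm{Range}\{H_n(\beta)\}$. Thus $\beta$ is identified if and only if $H_n(\beta)$ has full rank, and an affine dependence among the agent features aliases the weights it involves.

\item \textbf{(Rate.)} We have $N_n\asymp m_n\rho_n$, which is of order $n^2\rho_n$ when $m_n\asymp n^2$, and
\[
\|\bhat_n-\bbar_n\|=O_p\big(\sqrt{(J+1)/N_n}\big).
\]

\item \textbf{(Linear representation and normality.)} With $X_n=N_n^{-1/2}\sum_e(Y_e-p_e)z_e$,
\[
\sqrt{N_n}\,(\bhat_n-\bbar_n)=H_n^{-1}X_n+o_p(1)\ \Rightarrow\ \N(0,H^{-1}VH^{-1}).
\]
If $p_e=q_e(\bbar_n)$ for all $e$, then $V_n=H_n$ and the covariance is $H^{-1}$.

\item \textbf{(Random arrays.)} Suppose the arrays are random, the inequalities in the assumptions hold with probability tending to one, and the limits hold in probability. Then the bounded-Lipschitz distance between the conditional law of $\sqrt{N_n}(\bhat_n-\bbar_n)$ and the Gaussian law in \textnormal{(c)} tends to zero in probability.

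\item \textbf{(Oracle centering.)} Let $\bor_n$ minimize over $\Theta$ the risk built from error-free agent features, and let $\Psior_n$ be the negative gradient of that risk. Suppose that
\[
N_n^{-1}\sup_\Theta\|\Psi_n-\Psior_n\|=O_p(a_n),
\]
and that $-N_n^{-1}\nabla\Psior_n\succeq\lambda_{\mathrm{or}}I$ on the segment from $\bor_n$ to $\bbar_n$, for a constant $\lambda_{\mathrm{or}}>0$. Then $\|\bbar_n-\bor_n\|=O_p(a_n)$. If the implemented filter $\btil_n$ satisfies $\|\btil_n-\bhat_n\|=O_p(\rlap)$, then
\[
\|\btil_n-\bor_n\|=O_p\big(\sqrt{(J+1)/N_n}+a_n+\rlap\big).
\]
If also $\sqrt{N_n}(a_n+\rlap)\to0$, then $\sqrt{N_n}(\btil_n-\bor_n)$ has the Gaussian limit in \textnormal{(c)}.
\end{enumerate}
\end{theorem}

The last condition is needed only to move the center from the fitted target to the oracle target and to replace the estimator by the filter. Part (c) holds without it.

\subsection{A cancellation inequality for the score}

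Parts (b) and (c) come from the following lemma. It involves no probability and no limit.

\begin{lemma}[Score cancellation]
\label{lem:cancel}
Let the convex set $\Theta$ contain the closed ball of radius $c>0$ about a point $\bbar$, where $c\max_e\|z_e\|\le1$. Let $P_n$ be differentiable, and let $\bhat$ minimize $\ell_n+P_n$ over $\Theta$. Put
\[
h=\bhat-\bbar,\qquad
M=\sum_e w_e(\bbar)z_ez_e\trans,\qquad
S=\sum_e\{Y_e-q_e(\bbar)\}z_e-\nabla P_n(\bhat).
\]
Then
\begin{equation}
\label{eq:key}
c\,\|Mh-S\|\ \le\ S\trans h .
\end{equation}
\end{lemma}

In the setting of the theorem, $M=N_nH_n$ is of order $N_n$ while $S=o_p(N_n)$. The right side of \eqref{eq:key} is then negligible compared with $\|Mh\|$, however large $h$ may be. So \eqref{eq:key} says that $h$ nearly solves the linear equation $Mh=S$, before anything is known about consistency. Table~\ref{tab:routes} sets this argument beside the earlier ones.

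\begin{table}[t]
\centering
\small
\caption{Routes to parts (b) and (c). Each also uses the variance of the score and the central limit theorem. Only the first and last rows were written for this theorem, and the others need adapting to its constraint and penalty.}
\label{tab:routes}
\begin{tabular}{@{}p{0.28\textwidth}p{0.66\textwidth}@{}}
\toprule
Route & Steps \\
\midrule
\citet{prp2026} & Uniform strong convexity; localization in a ball; interiority of the estimator; expansion with a third-derivative bound \\[2pt]
\citet{hjort1993} & Convexity of the objective; quadratic expansion; passage from pointwise to uniform convergence; comparison of minimizers \\[2pt]
\citet{bach2010}; \citet{kuchibhotla2018} & Comparison of Hessians on a ball; existence of a nearby root; error of the Newton step \\[2pt]
\citet{koh2019}; \citet{wilson2020} & Uniform strong convexity; Lipschitz Hessian; error of the Newton step \\[2pt]
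This paper & One scalar inequality, added to the first-order condition \\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}[Conditions that the proof does not use]
Condition (C2) plays no part, and (B3) serves only to give $N_n\asymp m_n\rho_n\to\infty$. The rate in terms of $N_n$ and the limit in (c) therefore hold at any edge density under (B1), (B2), (C1), (C3), (C4), and $N_n\to\infty$. Moreover, $\bhat_n$ may be any point that satisfies the first-order condition for a constrained minimum.
\end{remark}

\section{Discussion and limitations}
\label{sec:discussion}

The proof uses the information matrix at one point, the target. The behavior of the likelihood elsewhere enters only through the sum that cancels. The penalty is absorbed into $S$, so the convexity of the penalized objective never has to be checked.

The argument has three limits. First, the cancellation needs the variance of an observation to be a Lipschitz function of its mean, as it is for Bernoulli edges, so the method is narrower than the general convexity theory. Second, it uses the bounded features and the interior target that the theorem assumes. Third, we treat only the single-snapshot theorem. The separation, tracking, calibration, and cross-fold results of \citet{prp2026} are separate statements and are not reproved here.

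\clearpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\part*{Supplementary Material}

Section~\ref{supp:lemma} proves Lemma~\ref{lem:cancel}, and Section~\ref{supp:theorem} deduces Theorem~\ref{thm:main}. We use the following case of the Lindeberg--Feller theorem \citep[Proposition~2.27]{vdv1998}. Suppose each row of a triangular array consists of independent centered vectors in $\R^d$, with norms at most $b_n\to0$ and with covariances whose sum tends to $V$. Then the row sums converge in law to $\N(0,V)$.

\paragraph{Notation.}
Symbols are as in the main text. The index $n$ is omitted from $N_n$, $P_n$, and the weight vectors. The matrices $H_n,V_n$ keep it, to distinguish them from their limits $H,V$.

\section{The cancellation inequality}
\label{supp:lemma}

\begin{proof}[Proof of Lemma~\ref{lem:cancel}]
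Write $q_e=q_e(\bbar)$, $\Delta_e=q_e(\bhat)-q_e$, and $x_e=z_e\trans h$.

\emph{Linearization.} Since $\sigma'=\sigma(1-\sigma)$, the mean value theorem gives $\Delta_e=s_e(1-s_e)x_e$ for some $s_e$ between $q_e$ and $q_e+\Delta_e$. In particular $\Delta_ex_e\ge0$. The map $s\mapsto s(1-s)$ is $1$-Lipschitz on $[0,1]$, so
\[
|\Delta_e-q_e(1-q_e)x_e|\le|s_e-q_e|\,|x_e|\le\Delta_ex_e .
\]
Since $Mh=\sum_eq_e(1-q_e)x_ez_e$ and $c\|z_e\|\le1$, it follows that
\begin{equation}
\label{eq:lin}
c\,\Big\|Mh-\sum_e\Delta_ez_e\Big\|\ \le\ \sum_e\Delta_ex_e .
\end{equation}

\emph{Optimality.} The gradient of $\ell_n+P$ at $\bhat$ is $G=\sum_e\Delta_ez_e-S$. Because $\bhat$ is a minimizer over a convex set, $G\trans(\beta-\bhat)\ge0$ for all $\beta\in\Theta$. Take $\beta=\bbar-cG/\|G\|$, or $\beta=\bbar$ if $G=0$. This gives $c\|G\|\le-G\trans h$, that is,
\begin{equation}
\label{eq:opt}
c\,\Big\|\sum_e\Delta_ez_e-S\Big\|\ \le\ S\trans h-\sum_e\Delta_ex_e .
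\end{equation}
Add \eqref{eq:lin} and \eqref{eq:opt} and apply the triangle inequality.
\end{proof}

\section{Identification, dyadic rate, and normal limit}
\label{supp:theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{(a).} The symmetric matrix $H_n(\beta)$ is a combination of the matrices $z_ez_e\trans$ with positive coefficients, so its null space is $\K_n$ and its range is $\K_n^\perp$. As $\sigma$ is injective, $\beta$ and $\beta'$ give the same probabilities exactly when $\beta-\beta'\in\K_n$. Since $\Theta$ contains a ball, every element of $\K_n$ is a multiple of such a difference. Hence $a\trans\beta$ is identified exactly when $a\perp\K_n$, and $\beta$ is identified exactly when $\K_n=\{0\}$. An affine dependence among the features is a nonzero $k\in\K_n$, and each coordinate of $\beta$ with $k_j\ne0$ is then unidentified.

\medskip
\emph{(b) and (c).} By (B3), $c_q\rho_n/2\le w_e(\bbar)\le C_q\rho_n$, so $N\asymp m_n\rho_n\to\infty$. By (C3), $H_n\succeq\lambda I$ for some $\lambda>0$ and all large $n$. The summands of $X_n$ are independent and centered, have norm at most $B/\sqrt N$, and have total covariance $V_n\to V$. Therefore
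\[
\E\|X_n\|^2=\operatorname{tr}V_n=O(d),\qquad X_n\Rightarrow\N(0,V).
\]

Apply Lemma~\ref{lem:cancel} with $c=\min(c_\Theta,1/B)$, and put $u=\sqrt N\,h$. Here $M=NH_n$, and $S=\sqrt N X_n-\nabla P(\bhat)$ because $\Psi_n(\bbar)=0$. The mean value inequality gives
\[
\|\nabla P(\bhat)\|\le\sqrt N\,\pi_n+N\varepsilon_n\|h\| .
\]
As $\|h\|\le\operatorname{diam}\Theta$, we have $S=o_p(N)$ by (C4). Dividing \eqref{eq:key} by $c\sqrt N$ and using $S\trans h\le\|S\|\,\|h\|$ yields
\begin{equation}
\label{eq:absorb}
\|H_nu-X_n\|\ \le\ \pi_n+\gamma_n\|u\|,
\qquad
\gamma_n:=\varepsilon_n+\frac{\|S\|}{cN}=o_p(1).
\end{equation}
The left side is at least $\lambda\|u\|-\|X_n\|$. So whenever $\gamma_n\le\lambda/2$,
\[
\|u\|\le\frac{2}{\lambda}\big(\|X_n\|+\pi_n\big).
\]
Thus $\|u\|=O_p(\sqrt d)$, which is (b). The right side of \eqref{eq:absorb} is then $o_p(1)$, so $u=H_n^{-1}X_n+o_p(1)$, and Slutsky's theorem gives the limit in (c). If $p_e=q_e(\bbar)$ for all $e$, the definitions of $V_n$ and $H_n$ coincide.

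\medskip
\emph{(d).} Every subsequence has a further subsequence along which the probabilities that the inequalities fail are summable and the assumed limits hold almost surely. By the Borel--Cantelli lemma, almost every realization of the arrays eventually satisfies the assumptions along it. Part (c) applies to each such realization, so the bounded-Lipschitz distance tends to zero almost surely along the further subsequence. It therefore tends to zero in probability along the whole sequence.

\medskip
\emph{(e).} Put $v=\bbar-\bor$. Optimality of $\bor$ gives $v\trans\Psior_n(\bor)\le0$. Apply the mean value theorem to $s\mapsto v\trans\Psior_n(\bor+sv)$ on $[0,1]$ and use $\Psi_n(\bbar)=0$:
\[
\lambda_{\mathrm{or}}N\|v\|^2
\le v\trans\{\Psior_n(\bor)-\Psior_n(\bbar)\}
\le v\trans\{\Psi_n(\bbar)-\Psior_n(\bbar)\}.
\]
By Cauchy--Schwarz, $\|v\|=O_p(a_n)$. Consequently
\[
\sqrt N(\btil-\bor)=u+\sqrt N(\btil-\bhat)+\sqrt N\,v
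=u+O_p\big\{\sqrt N(a_n+\rlap)\big\},
\]
and the remaining claims follow from (b), (c), and Slutsky's theorem.
\end{proof}

\end{document}
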